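\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}
\title{The optimal convergence radius of a damped Newton method for strongly regular generalized equations in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a majorant condition, Newton's method for a strongly regular generalized equation converges from a ball whose radius cannot be improved. We determine how far damping can enlarge this ball. We give a damped method which dilates the graph of the set-valued part about the starting point, and we compute a larger radius for it, valid in every Banach space. The Lipschitz constant $2/3$ becomes $2\sqrt2-2$, and Smale's constant $(5-\sqrt{17})/4$ becomes $(10-4\sqrt2)/17$. For majorants with convex derivative, no choice of step lengths does better precisely when the space is not uniformly non-square. In such a space the constant $2\sqrt2-2$ is also optimal among all affine invariant first-order methods. In dimension at least three, damping recovers the whole ball on which the Newton step is guaranteed to exist only in Hilbert spaces.
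\end{abstract}

\section{Introduction}
We are interested in the size of the ball from which a Newton-type iteration reaches a solution $\bar x$ of the generalized equation
\begin{equation}\label{eq:ge}
f(x)+F(x)\ni0 .
\end{equation}
Here $X$ and $Y$ are real Banach spaces, $f$ is a continuously differentiable map from an open subset of $X$ to $Y$, and $F:X\rightrightarrows Y$. Nonlinear equations, variational inequalities and optimality systems all have this form \cite{DR}. The basic iteration, due to Josephy \cite{Josephy}, is
\begin{equation}\label{eq:jn}
f(x_k)+f'(x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni0,
\end{equation}
and its local theory rests on Robinson's notion of strong regularity \cite{Robinson}.

If $F\equiv\{0\}$ and $f'(\bar x)^{-1}f'$ has Lipschitz constant $K$, the optimal convergence radius of \eqref{eq:jn} is $2/(3K)$ \cite{Rheinboldt,TW}. Wang \cite{Wang} and Ferreira \cite{Ferreira09,Ferreira11} replaced the Lipschitz constant by a majorant function $\psi$ and found the corresponding optimal radius $\rho$. Ferreira and Silva \cite{FS} carried this analysis over to strongly regular generalized equations. Refinements such as \cite{Argyros} give larger radii by using further constants of the problem.

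The Newton step exists on a larger ball, whose radius $\nu$ is the zero of $\psi'$. Moreover, the example behind the optimality of $\rho$ is a scalar function on which the iterates oscillate between two points, and a half step from either point lands on the solution. So we ask: \emph{how much of the shell between $\rho$ and $\nu$ can be recovered by damping, and how should a generalized equation be damped in order to recover it?}

Damping has been studied at length. The convergence theorems known to us assume invertibility on a whole level set or a bound on the initial residual; see \cite{Deuflhard,PT}, and Ralph's path search \cite{Ralph} for nonsmooth problems. There are optimality results for step lengths on self-concordant functions \cite{Hildebrand} and for iteration counts \cite{YG}. For holomorphic functions of one variable, convergence of the Newton flow amounts to starlikeness \cite{Lutsky}, and the sharp criterion of Obradovi\'c \cite{Obradovic} corresponds to the radius $1/K$. We know of no determination of the optimal radius of a damped method in Banach spaces, even for $F\equiv\{0\}$.

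The answer is a third constant $\beta$, strictly between $\rho$ and $\nu$. In the two classical cases, in units of $1/K$ and $1/\gamma$, the values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
condition & $\rho$ & $\beta$ & $\nu$\\ \hline
Lipschitz & $2/3$ & $2\sqrt2-2\approx0.828$ & $1$\\
Smale & $(5-\sqrt{17})/4\approx0.219$ & $(10-4\sqrt2)/17\approx0.255$ & $1-1/\sqrt2\approx0.293$
\end{tabular}
\end{center}
Unlike $\rho$, which is already optimal on the real line, the optimal radius of the damped method depends on the geometry of $X$. When $\psi'$ is convex, it equals $\beta$ exactly in the spaces that are not uniformly non-square. These include $\ell_1^n$ and $\ell_\infty^n$ for $n\ge2$, and all nonreflexive spaces, such as $C[0,1]$ and $L^\infty[0,1]$. If $\dim X\ge3$, it equals $\nu$ exactly in Hilbert spaces.

The set-valued part needs care. We show that relaxing the step \eqref{eq:jn} by a line search does not reach $\beta$. Instead we follow the solutions of
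\begin{equation}\label{eq:hom}
(1-h)f(x_0)\in f(x)+hF\Big(x_0+\frac{x-x_0}{h}\Big),\qquad 0<h\le1 .
\end{equation}
For $F\equiv\{0\}$ this is the classical Newton homotopy, whose link with damping is well known \cite{Deuflhard,ZY}. Newton continuation for parametric variational inequalities is studied in \cite{DKRV}. The dilation of $F$ in \eqref{eq:hom} appears to be new.

Section~\ref{sec:pre} fixes the hypotheses. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:cases} treats the Lipschitz and Smale conditions, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Open and closed balls are written $B(x,r)$ and $B[x,r]$. The space $\ell_1^2$ is $\mathbb R^2$ with the norm $|a_1|+|a_2|$ and the standard basis $e_1,e_2$. The linearization error of $f$ is
\[
E_f(x,z):=f(z)-f(x)-f'(x)(z-x).
\]
Throughout, $\psi:[0,\nu]\to\mathbb R$ is continuously differentiable and satisfies
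\begin{itemize}
\item[{\bf h1)}] $\psi(0)=0$, $\psi'(0)=-1$ and $\psi'(\nu)=0$;
\item[{\bf h2)}] $\psi'$ is strictly increasing.
\end{itemize}
For the optimality statements we also assume
\begin{itemize}
\item[{\bf h3)}] $\psi$ is twice continuously differentiable and $\psi'$ is convex.
\end{itemize}
Under {\bf h3}, $\psi''$ is nondecreasing, and it is positive on $(0,\nu]$.

\begin{definition}\label{def:adm}
Let $\bar x$ solve \eqref{eq:ge}, and let $f$ be continuously differentiable on $\Omega:=B(\bar x,\nu)$. The problem is \emph{admissible}, with modulus $\lambda>0$, if
\begin{itemize}
\item[(a)] the inverse $S$ of $x\mapsto f(\bar x)+f'(\bar x)(x-\bar x)+F(x)$ is a single-valued function on $Y$ with Lipschitz constant $\lambda$;
\item[(b)] for all $x\in\Omega$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:maj}
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le\psi'(\|x-\bar x\|)-\psi'(\tau\|x-\bar x\|).
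\end{equation}
\end{itemize}
\end{definition}

\begin{remark}
Condition (b) is the majorant condition of \cite{FS}. Condition (a) is strong regularity with the whole spaces as neighborhoods. It holds if $F\equiv\{0\}$ and $f'(\bar x)$ is invertible, if $F$ is maximal monotone on a Hilbert space and $f'(\bar x)$ is coercive, and for complementarity problems in which $f'(\bar x)$ is a P-matrix. An explicit radius requires some assumption on the size of the neighborhoods, since otherwise $F$ could be empty outside an arbitrarily small ball about $\bar x$. (The radius in \cite{FS} is an unspecified $r_{\bar x}\le\rho$.) Remark~\ref{rem:local} shows that a bounded neighborhood is enough.
\end{remark}

The space $X$ is \emph{uniformly non-square} if the supremum of $\min\{\|u+v\|,\|u-v\|\}$ over unit vectors $u,v$ is less than $2$. Uniformly convex spaces have this property, and spaces with this property are reflexive \cite{James64}. We write $u\perp v$ if $\|u+\tau v\|\ge\|u\|$ for all real $\tau$. We shall use the following result of Day \cite{Day} and James \cite{James47}.

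\begin{theorem}\label{th:dj}
Let $X$ be a real normed space with $\dim X\ge3$. If $u\perp v$ always implies $v\perp u$, then the norm of $X$ comes from an inner product.
\end{theorem}

\section{Local convergence of the damped Newton method}\label{sec:main}
Given $x_0$, put $h_0=0$ and $y_0=f(x_0)$. With damping factors $\theta_k\in(0,1]$, the method is
\begin{equation}\label{eq:method}
\begin{gathered}
h_{k+1}=h_k+\theta_k(1-h_k),\\
(1-\theta_k)y_k\in f(x_k)+f'(x_k)(x_{k+1}-x_k)+h_{k+1}F\Big(x_0+\frac{x_{k+1}-x_0}{h_{k+1}}\Big),\\
y_{k+1}=(1-\theta_k)y_k+E_f(x_k,x_{k+1}).
\end{gathered}
\end{equation}
In the unknown $w=x_0+(x_{k+1}-x_0)/h_{k+1}$, the inclusion reads $p+f'(x_k)w+F(w)\ni0$ with $p$ known. So it is a subproblem of the same kind as \eqref{eq:jn}, and it is \eqref{eq:jn} when $\theta_k=1$. If $F\equiv\{0\}$, then $y_k=f(x_k)$ and \eqref{eq:method} is the usual damped Newton method
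\begin{equation}\label{eq:damped}
x_{k+1}=x_k-\theta_kf'(x_k)^{-1}f(x_k).
\end{equation}
We choose the factors by backtracking, with parameters $0<\bar\theta\le\epsilon<1$:
\begin{itemize}
\item[{\bf R)}] If $1-h_k\le\epsilon$, take $\theta_k=1$. Otherwise take for $\theta_k$ the first of $\bar\theta,\bar\theta/2,\bar\theta/4,\dots$ for which $\lambda\|E_f(x_k,x_{k+1})\|\le\epsilon\theta_k$.
\end{itemize}

Put $e_\psi(t):=t\psi'(t)-\psi(t)$. Newton's radius $\rho$ is the smallest $t\in(0,\nu)$ with $e_\psi(t)=t|\psi'(t)|$. We define $m$ and $\beta$ in $(0,\nu)$ by
\begin{equation}\label{eq:beta}
e_\psi(m)=\tfrac12e_\psi(\nu),\qquad \frac{\psi(\beta)}{\beta}=2\psi'(m).
\end{equation}
Finally, let $r(X)$ be the supremum of the $r\in(0,\nu]$ with the following property: for every admissible problem on $X$ and every $x_0\in B(\bar x,r)$, \emph{some} choice of factors in \eqref{eq:method} gives a sequence in $\Omega$ that converges to $\bar x$. The factors may depend on anything, including $\bar x$.

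\begin{theorem}\label{th:main}
The constant $\beta$ is well defined and $\rho<\beta<\nu$.
\begin{itemize}
\item[(i)] For each $r\in(0,\beta)$ there is $\epsilon\in(0,1)$, depending only on $\psi$ and $r$, such that the following holds for every admissible problem, every $x_0\in B[\bar x,r]$ and every $\bar\theta\in(0,\epsilon]$. The sequence given by \eqref{eq:method} and {\bf R} is well defined, lies in $\Omega$ and converges to $\bar x$. For all large $k$ it satisfies \eqref{eq:jn} and
\begin{equation}\label{eq:rate}
\|x_{k+1}-\bar x\|\le\frac{e_\psi(\|x_k-\bar x\|)}{|\psi'(\|x_k-\bar x\|)|}.
\end{equation}
Thus the convergence is superlinear, and it is quadratic under {\bf h3}.
\item[(ii)] Assume that {\bf h3} holds and that $X$ is not uniformly non-square. For each $r\in(\beta,\nu)$ there are an admissible equation $f(x)=0$, with $Y=X$, and a point $x_0\in B(\bar x,r)$ such that every sequence \eqref{eq:damped} with factors $\theta_k>0$ either leaves $\Omega$ or satisfies $\|x_k-\bar x\|>m$ for all $k$.
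\end{itemize}
\end{theorem}

\begin{theorem}\label{th:geo}
Assume {\bf h3}. Then $\beta\le r(X)\le\nu$ for every Banach space $X$, and
\begin{itemize}
\item[(i)] $r(X)=\beta$ if and only if $X$ is not uniformly non-square;
\item[(ii)] when $\dim X\ge3$, $r(X)=\nu$ if and only if $X$ is a Hilbert space.
\end{itemize}
In both cases, rule {\bf R} with a suitable $\epsilon$ attains every radius smaller than $r(X)$.
\end{theorem}

In particular, $\beta<r(\ell_p)<\nu$ for $1<p<\infty$, $p\ne2$.

From now on we translate $X$ and rescale the norm of $Y$ so that $\bar x=0$ and $\lambda=1$. Then $S$ is nonexpansive and $S(0)=0$. We write
\[
g(x):=f(x)-f(0)-f'(0)x,\qquad G(t):=\psi(t)+t .
\]
A \emph{remainder} is a $C^1$ map $g$ from $\Omega$ to a Banach space which has $g(0)=0$ and $g'(0)=0$ and satisfies \eqref{eq:maj} with $\lambda=1$. Integration of \eqref{eq:maj} shows that, for $t=\|x\|$,
\begin{equation}\label{eq:basic}
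\|g'(x)\|\le G'(t)<1,\qquad\|g(x)\|\le G(t)\le t,\qquad\|g'(x)x-g(x)\|\le e_\psi(t).
\end{equation}

\subsection{Preliminary results}
We first check the constants. We then reduce convergence to one inequality on a sphere, and prove that inequality in three settings.

\begin{proposition}\label{pr:const}
Equations \eqref{eq:beta} determine $m$ and $\beta$ uniquely, and $\rho<m<\beta<\nu$. Moreover,
\begin{equation}\label{eq:tangent}
2\psi(s)-\psi(\nu)\ge s\,\psi(\beta)/\beta,\qquad s\in[0,\nu],
\end{equation}
with equality only for $s=m$.
\end{proposition}
\begin{proof}
The function $e_\psi(t)=\int_0^t(\psi'(t)-\psi'(\tau))\,d\tau$ increases strictly from $0$ to $-\psi(\nu)$, so $m$ is well defined. It is $o(t)$ at $0$, so $\rho$ is well defined too. By strict convexity,
\[
2\psi(s)\ge2\psi(m)+2\psi'(m)(s-m)=\psi(\nu)+2\psi'(m)s,
\]
with equality only at $s=m$. Taking $s=\nu$ gives $\psi(\nu)/\nu>2\psi'(m)$. Taking $s=m$ and using $\psi(m)>\psi(\nu)$ gives $\psi(m)/m<2\psi'(m)$. As $\psi(t)/t$ is strictly increasing, $\beta$ is well defined and lies in $(m,\nu)$, and \eqref{eq:tangent} follows. Finally, the equation for $\rho$ gives $2e_\psi(\rho)=-\psi(\rho)<-\psi(\nu)=2e_\psi(m)$.
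\end{proof}

For a remainder $g$, a point $x_0\in\Omega$ and $\mu\in[0,1]$, put
\[
\Delta(x,\mu):=\|x-\mu x_0\|-\|g(x)-\mu g(x_0)\| .
\]
We say that $r\in(0,\nu)$ \emph{has a barrier in $X$} if there are $b\in(r,\nu)$ and $\delta>0$ such that $\Delta(x,\mu)\ge\delta$ for all remainders $g$, all $\mu\in[0,1]$, and all $x_0,x$ with $\|x_0\|\le r$ and $\|x\|=b$.

\begin{proposition}\label{pr:conv}
Suppose that $r$ has a barrier in $X$, with constants $b$ and $\delta$. Put $\alpha=|\psi'(b)|$ and $C=9b/\alpha^2$, and let $\epsilon\in(0,1)$ satisfy
\[
\epsilon\le b,\qquad(1+2C)\epsilon<\delta,\qquad(1+2b)\epsilon<\alpha\rho .
\]
Then the conclusion of Theorem~\ref{th:main}(i) holds on $X$ for this $r$ and $\epsilon$. While $1-h_k>\epsilon$, a trial factor $\theta$ moves the iterate by at most $C\theta$.
\end{proposition}
\begin{proof}
On $B[0,b]$ the map $g$ has Lipschitz constant $1-\alpha$. For $h>0$ put $S_h(p)=hS(p/h)$, and put $S_0(0)=0$. For $h>0$ the map $S_h$ is nonexpansive and vanishes at $0$. If $0<h'\le h$, then
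\begin{equation}\label{eq:persp}
\|S_h(p)-S_{h'}(p)\|\le h\|S(p/h)-S(p/h')\|+(h-h')\|S(p/h')\|\le2(h-h')\frac{\|p\|}{h'} .
\end{equation}
Write
\[
\mu_k=1-h_k,\qquad q_k=y_k-\mu_kf(x_0),\qquad p_k=q_k+\mu_kg(x_0)-g(x_k).
\]
Then $\mu_{k+1}=(1-\theta_k)\mu_k$ and $q_{k+1}=(1-\theta_k)q_k+E_f(x_k,x_{k+1})$. We claim that, up to and including the first index with $\mu_k\le\epsilon$,
\begin{equation}\label{eq:inv}
\|x_k\|<b,\qquad\|q_k\|\le\epsilon h_k,\qquad x_k=\mu_kx_0+S_{h_k}(p_k).
\end{equation}
This holds for $k=0$, where $q_0=p_0=0$. Assume that it holds for $k$, and that $\mu_k>\epsilon$.

\emph{The size of a trial step.} By \eqref{eq:inv}, $\|x_k-x_0\|\le\|p_k\|+bh_k$. Hence
\[
\|p_k\|\le\|g(x_0)-g(x_k)\|+h_k\|g(x_0)\|+\|q_k\|\le(1-\alpha)\|p_k\|+3bh_k,
\]
so that $\|p_k\|\le3bh_k/\alpha$. Let $\theta\le\epsilon$ be a trial factor, and put $h=h_k+\theta\mu_k$ and $\mu=1-h$. With $x=\mu x_0+hw$, the inclusion in \eqref{eq:method} for the new point $x$ becomes
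\[
p(x):=(1-\theta)q_k+\mu g(x_0)-g(x_k)-g'(x_k)(x-x_k)\in h\big[f(0)+f'(0)w+F(w)\big].
\]
This says that $x=T(x):=\mu x_0+S_h(p(x))$. The map $T$ is a contraction of $X$ with constant $1-\alpha$, so it has a unique fixed point $x^+$. Since $p(x_k)=p_k-\theta q_k-\theta\mu_kg(x_0)$, inequality \eqref{eq:persp} gives
\[
\|T(x_k)-x_k\|\le\theta b+2\theta b+\|S_h(p_k)-S_{h_k}(p_k)\|\le3b\theta+6b\theta/\alpha\le\alpha C\theta .
\]
(For $k=0$ the term in norms is zero.) Therefore $\|x^+-x_k\|\le C\theta$.

\emph{The trial point stays inside the barrier.} By \eqref{eq:inv},
\[
\Delta(x_k,\mu_k)\le\|p_k\|-\|p_k-q_k\|\le\epsilon,
\]
and $\Delta(\cdot,\mu_k)$ has Lipschitz constant $2$ on $B[0,b]$. If $\|x^+\|\ge b$, the segment $[x_k,x^+]$ would contain a point $x$ with $\|x\|=b$ and $\Delta(x,\mu_k)\le\epsilon+2C\epsilon<\delta$. This is impossible, so $\|x^+\|<b$.

\emph{Acceptance.} Since $\|E_f(x_k,x^+)\|=o(\theta)$, the backtracking stops. For the accepted factor,
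\[
\|q_{k+1}\|\le(1-\theta_k)\epsilon h_k+\epsilon\theta_k=\epsilon h_{k+1}.
\]
Also $p(x_{k+1})=p_{k+1}$, because $E_f=E_g$. This proves \eqref{eq:inv} for $k+1$.

\emph{The damped phase is finite.} Suppose that $\mu_k>\epsilon$ for all $k$. Then $\sum\theta_k<\infty$, so $\{x_k\}$ converges to a point of $B[0,b]$. Since $f'$ is continuous at that point, $\|E_f(x,z)\|\le(\epsilon/C)\|x-z\|$ for $x$ and $z$ near it. Hence there is $\theta'>0$ such that, for large $k$, every trial factor $\theta\le\theta'$ is accepted. Then $\theta_k\ge\min\{\bar\theta,\theta'/2\}$ for large $k$, a contradiction.

\emph{The undamped phase.} Let $N$ be the first index with $\mu_N\le\epsilon$. By \eqref{eq:inv},
\[
\|x_N\|\le\epsilon b+\|p_N\|\le(1+2b)\epsilon+(1-\alpha)\|x_N\|,
\]
so $\|x_N\|<\rho$. From here on we are in the setting of \cite{FS}. For $k\ge N$, the point $x_{k+1}$ is the fixed point of the contraction $x\mapsto S(-g(x_k)-g'(x_k)(x-x_k))$. With $t=\|x_k\|$, \eqref{eq:basic} gives $\|x_{k+1}\|\le e_\psi(t)+G'(t)\|x_{k+1}\|$, which is \eqref{eq:rate}. The function $e_\psi(t)/|\psi'(t)|$ is continuous and less than $t$ on $(0,\rho)$, so $x_k\to0$. At $0$ this function is $o(t)$, and it is $O(t^2)$ under {\bf h3}.
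\end{proof}

\begin{remark}\label{rem:local}
In the damped phase, $T$ maps $B[x_k,C\theta]$ into itself, and $\|p(x)\|/h\le2C$ on this ball because $h\ge\max\{h_k,\theta\}$. In the undamped phase, the contraction maps $B[0,\|x_k\|]$ into itself and evaluates $S$ only in $B[0,b]$. So it is enough that the inverse in Definition~\ref{def:adm}(a) have a nonexpansive selection $S$ on $B[0,2C]$ with $S(0)=0$, provided the subproblems are solved within that selection.
\end{remark}

\begin{lemma}\label{le:banach}
If $\|x_0\|=t<b=\|x\|<\nu$ and $\mu\in[0,1]$, then
\[
\Delta(x,\mu)\ge2\psi(\mu t)-\mu\psi(t)-\psi(b).
\]
Consequently every $r\in(0,\beta)$ has a barrier, with constants that depend only on $\psi$ and $r$.
\end{lemma}
\begin{proof}
Choose a functional $\ell$ with $\|\ell\|\le1$ and $\ell(g(x)-\mu g(x_0))=\|g(x)-\mu g(x_0)\|$. Then $\varphi=\ell\circ g$ is a real-valued remainder. Put $s=\mu t$. Write $x_0=tu$ and $x=su+dv$, where $u,v$ are unit vectors and $d=\|x-su\|\ge b-s$. Let $\omega(\tau)=\varphi(\tau u)+G(\tau)$. Direct expansion shows that
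\begin{equation}\label{eq:split}
\Delta(x,\mu)=\big[2\psi(s)-\mu\psi(t)-\psi(b)\big]+D_1+D_2+D_3,
\end{equation}
where
\begin{align*}
D_1&=\frac{\psi(s)-\psi(b)}{b-s}\,(d-b+s),\\
D_2&=d\int_0^1\big[G'(s+\tau(b-s))-\varphi'(su+\tau dv)v\big]\,d\tau,\\
D_3&=\mu\,\omega(t)-\omega(\mu t).
\end{align*}
Clearly $D_1\ge0$. The integrand in $D_2$ is nonnegative by \eqref{eq:basic}, since $\|su+\tau dv\|\le s+\tau(b-s)$. By \eqref{eq:maj},
\begin{equation}\label{eq:omega}
0\le\omega'(\tau_2)-\omega'(\tau_1)\le2\big(\psi'(\tau_2)-\psi'(\tau_1)\big),\qquad0\le\tau_1\le\tau_2<\nu .
\end{equation}
So $\omega$ is convex, with $\omega(0)=\omega'(0)=0$, and hence $D_3\ge0$. This proves the inequality.

Now let $t\le r<\beta$. Then $\mu\psi(t)\le s\psi(r)/r$. By \eqref{eq:tangent}, the function $2\psi(s)-s\psi(r)/r-\psi(\nu)$ is positive on $[0,r]$. Call its minimum $2\delta$, and take $b\in(r,\nu)$ with $\psi(b)-\psi(\nu)\le\delta$.
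\end{proof}

\begin{lemma}\label{le:nonsq}
If $X$ is uniformly non-square, then some $r>\beta$ has a barrier in $X$.
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of data as in Lemma~\ref{le:banach}, indexed by $n$, with $\limsup t_n\le\beta$, $b_n\to\nu$ and $\Delta_n<1/n$. We may assume that $t_n\to t$ and $\mu_n\to\mu$. The bracket in \eqref{eq:split} tends to $2\psi(\mu t)-\mu\psi(t)-\psi(\nu)$. By \eqref{eq:tangent}, this limit is nonnegative, and it vanishes only if $t=\beta$ and $\mu t=m$. Hence $t=\beta$, $s_n\to m$, and $D_1,D_2,D_3\to0$.

From $D_1\to0$ we get $d_n\to\nu-m$. Since
\[
b_n=\|s_nu_n+d_nv_n\|\le s_n+d_n-\min\{s_n,d_n\}\big(2-\|u_n+v_n\|\big),
\]
it follows that $\|u_n+v_n\|\to2$.

Fix $\zeta\in(0,\beta-m)$. The integrand of $D_2$ is nonnegative, so its integral over $[0,\zeta/d_n]$ also tends to zero. Thus
\begin{equation}\label{eq:up}
\varphi_n(s_nu_n+\zeta v_n)-\varphi_n(s_nu_n)\to G(m+\zeta)-G(m).
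\end{equation}
By \eqref{eq:omega} and the Arzel\`a--Ascoli theorem, we may assume that $\omega_n$ converges in $C^1$, on compact subintervals of $[0,\nu)$, to a convex function $\omega$. From $D_3\to0$ we get $\omega(\mu\beta)=\mu\omega(\beta)$, where $0<\mu<1$. So $\omega$ is linear on $[0,\beta]$, and it vanishes there because $\omega'(0)=0$. Therefore
\begin{equation}\label{eq:down}
\varphi_n(s_nu_n+\zeta u_n)-\varphi_n(s_nu_n)\to-\big(G(m+\zeta)-G(m)\big).
\end{equation}
On $B[0,s_n+\zeta]$ the function $\varphi_n$ has Lipschitz constant $G'(s_n+\zeta)$. Subtracting \eqref{eq:down} from \eqref{eq:up}, we obtain
\[
2\big(G(m+\zeta)-G(m)\big)\le\zeta\,G'(m+\zeta)\liminf_n\|u_n-v_n\| .
\]
Let $\zeta\to0$. As $G'(m)>0$, we get $\|u_n-v_n\|\to2$. So $X$ is not uniformly non-square.
\end{proof}

\begin{lemma}\label{le:hilbert}
If $X$ is a Hilbert space, $\|x_0\|=t<b=\|x\|<\nu$ and $\mu\in[0,1]$, then
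\[
\Delta(x,\mu)\ge|\psi'(b)|(b-t).
\]
Consequently every $r\in(0,\nu)$ has a barrier in $X$.
\end{lemma}
\begin{proof}
By continuity we may assume that $\mu>0$. Put $d=x-\mu x_0$ and $w=(x-x_0)/\|x-x_0\|$. For $\tau\in[0,1]$ let
\[
c=\mu+\tau(1-\mu),\qquad z=x_0+\frac{\tau}{c}(x-x_0),\qquad s=\|z\|\le b .
\]
Then $cz=\mu x_0+\tau d$, so $d=c\dot z+(1-\mu)z$, where the dot means $d/d\tau$. Since $\dot z$ is a positive multiple of $w$,
\[
\|c\dot z\|=\langle d,w\rangle-(1-\mu)\langle z,w\rangle\le\|d\|-(1-\mu)\langle z,w\rangle .
\]
Let $M=\int_0^1g'(\sigma z)\,d\sigma$, so that $g(z)=Mz$. By \eqref{eq:maj}, $\|M\|\le G(s)/s$ and $\|g'(z)-M\|\le e_\psi(s)/s$, both quotients being read as $0$ at $s=0$. The sum of these bounds is $G'(s)$. Hence
\[
\Big\|\frac{d}{d\tau}\big(cg(z)\big)\Big\|=\|Md+(g'(z)-M)c\dot z\|\le G'(b)\|d\|-(1-\mu)\frac{e_\psi(s)}{s}\langle z,w\rangle .
\]
The function $\Phi(\sigma)=\int_0^{\|x_0+\sigma(x-x_0)\|}e_\psi$ is convex and $C^1$ on $[0,1]$, and
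\[
\Phi'(\tau/c)=\|x-x_0\|\,\frac{e_\psi(s)}{s}\langle z,w\rangle .
\]
As $\tau/c\ge\tau$, we have $\int_0^1\Phi'(\tau/c)\,d\tau\ge\Phi(1)-\Phi(0)\ge0$. Integrating over $\tau$ therefore gives $\|g(x)-\mu g(x_0)\|\le G'(b)\|d\|$. It remains to note that $\|d\|\ge b-t$.
\end{proof}

\subsection{Problems on which damping fails}\label{sec:fail}
In this subsection {\bf h3} holds. Extend $G$ by zero to negative arguments. On the ball $D=B(0,\nu)$ of $\ell_1^2$ define
\begin{equation}\label{eq:phi}
\varphi(a)=\begin{cases}2G(a_1)-G(a_1+a_2),&a_2\ge0,\\ G(a_1-a_2),&a_2\le0,\end{cases}
\qquad f_0(a)=a+\varphi(a)e_2 .
\end{equation}
The two formulas have the same value and gradient at $a_2=0$, so $\varphi$ is $C^1$. Off the lines $a_1=0$, $a_2=0$ and $a_1=\pm a_2$, every entry of its Hessian has absolute value at most $\psi''(\|a\|)$, because $G''$ is nonnegative and nondecreasing. Hence
\begin{equation}\label{eq:philip}
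\|\varphi'(a)-\varphi'(\tilde a)\|\le\psi''\big(\max\{\|a\|,\|\tilde a\|\}\big)\|a-\tilde a\| .
\end{equation}
A bound of this form implies \eqref{eq:maj}, as one sees by summing over fine partitions of a ray.

\begin{lemma}\label{le:trap}
Every sequence \eqref{eq:damped} for $f_0$ that starts at $(\beta,0)$, has factors $\theta_k>0$ and stays in $D$, lies in the half-plane $a_1>m$.
\end{lemma}
\begin{proof}
Use the coordinates $\xi=a_1-m$ and $\eta=\nu-a_1-a_2$, and define $V,U\ge0$ by
\[
V(\xi)^2=2\big[\psi(m+\xi)-\psi(m)-\psi'(m)\xi\big],\qquad U(\eta)^2=\psi(\nu-\eta)-\psi(\nu).
\]
Let $\ell_0(p)=p_2-(1+2\psi'(m))p_1$. For $a_1\ge m$ and $a_2\ge0$, \eqref{eq:beta} gives
\begin{equation}\label{eq:VU}
\ell_0(f_0(a))=2\psi(a_1)-\psi(a_1+a_2)-2\psi'(m)a_1=V(\xi)^2-U(\eta)^2 .
\end{equation}
The function $\Theta=V^2$ has $\Theta(0)=\Theta'(0)=0$, and $\Theta''$ is nondecreasing. So for $\xi>0$ we have $\Theta'^2=2\int_0^\xi\Theta''\Theta'\le2\Theta''\Theta$, which means that $V$ is convex. In the same way $U$ is concave, since $(U^2)''$ is nonincreasing. Both are strictly increasing.

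Let
\[
W=\{a\in D:\ a_2\ge0,\ \xi>0,\ V(\xi)\ge U(\eta)\}.
\]
It contains $(\beta,0)$, where \eqref{eq:VU} vanishes. We show that a damped step from $a\in W$ to a point $a^+\in D$ ends in $W$.

Let $d$ be the Newton direction at $a$. Then $d_1=-a_1$. Put $\dot\eta=-d_1-d_2$ and $\kappa=a_1V'(\xi)/V(\xi)$. Convexity of $V$ gives $\kappa\ge a_1/\xi>1$. Applying $\ell_0$ to the equation $f_0'(a)d=-f_0(a)$, we get $-2\kappa V^2-2UU'\dot\eta=U^2-V^2$. Thus
\[
2UU'\dot\eta=-(2\kappa-1)V^2-U^2\le-2\kappa U^2 .
\]
In particular $\dot\eta<0$ and $d_2>0$.

Now let $a^+=a+\theta d\in D$ with $\theta>0$. Then $a_2^+\ge0$ and $0<\eta^+<\eta$. By concavity,
\[
0<U(\eta^+)\le U(\eta)+\theta U'(\eta)\dot\eta\le(1-\theta\kappa)U(\eta).
\]
Hence $\theta\kappa<1$, and $\xi^+=\xi-\theta a_1>\xi-a_1/\kappa\ge0$. By convexity, $V(\xi^+)\ge(1-\theta\kappa)V(\xi)\ge U(\eta^+)$. So $a^+\in W$.
\end{proof}

The next lemma prescribes the derivative of a remainder along one ray.

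\begin{lemma}\label{le:ray}
Let $u\in X$ be a unit vector, let $\ell\in X^*$ with $\|\ell\|\le1$, and let $\zeta>0$. There are smooth functions $H:\mathbb R\to\mathbb R$ and $\varphi:X\to\mathbb R$ such that $H(0)=0$, $0<G'-H'\le\zeta$ on $(0,\nu]$, the restriction of $\varphi$ to $\Omega$ is a remainder, and
\[
\varphi(su)=H(s)\ell(u),\qquad\varphi'(su)=H'(s)\ell\qquad(s\ge0).
\]
\end{lemma}
\begin{proof}
Choose a smooth $H$ that vanishes on $(-\infty,s_0]$ for some $s_0\in(0,\nu)$ and satisfies $0\le H''<\psi''$ on $(0,\nu]$ and $\int_0^\nu(\psi''-H'')\le\zeta$. Let $u^*\in X^*$ have $\|u^*\|=u^*(u)=1$. For a small $c>0$ put $\chi(\tau)=c\arctan(\tau/c)$. Then $0<\chi'\le1$, $\chi'(0)=1$, and $|\chi|$ and $|\tau\chi'|$ are at most $2c$.

Write $a=u^*(x)$. Put $\varphi(x)=0$ if $a\le0$, and otherwise
\[
\varphi(x)=\ell(u)H(a)+aH'(a)\chi(\tau),\qquad\tau=\frac{\ell(x)}{a}-\ell(u).
\]
This function is smooth, and for $a>0$
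\[
\varphi'(x)=H'(a)\big[(1-\chi')\ell(u)u^*+\chi'\ell\big]+\big[aH''(a)\chi+H'(a)(\chi-\tau\chi')\big]u^* .
\]
On the ray through $u$ we have $\tau=0$, which gives the stated values.

On any ray from the origin with $a>0$, the number $\tau$ is constant, and the first bracket has norm at most $1$. So the derivative of $\varphi'$ with respect to $a$ is zero for $a\le s_0$, and it has norm at most $H''(a)+C_Hc$ for $a\in[s_0,\nu]$, where $C_H$ depends only on $H$ and $\nu$. For small $c$ this is at most $\psi''(a)\le\psi''(\|x\|)$. Since $a/\|x\|\le1$ is constant on the ray, integration gives \eqref{eq:maj}.
\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:geo}}
\begin{proof}[Proof of Theorem~\ref{th:main}]
The claims about the constants are in Proposition~\ref{pr:const}. Part (i) follows from Lemma~\ref{le:banach} and Proposition~\ref{pr:conv}.

For (ii), fix $c>1$ with $c^2\beta<r$. Take unit vectors $u_1,u_2$ with both $\|u_1\pm u_2\|$ close to $2$, and functionals $\ell_\pm$ of norm one with $\ell_\pm(u_1\pm u_2)=\|u_1\pm u_2\|$. The maps
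\[
J:\ell_1^2\to X,\quad Ja=a_1u_1+a_2u_2,\qquad P:X\to\ell_1^2,\quad P=\tfrac12(\ell_++\ell_-,\ \ell_+-\ell_-),
\]
have norm at most $1$, and $PJ$ is close to the identity. We may thus assume that $\|(PJ)^{-1}\|\le c$. With $\varphi$ as in \eqref{eq:phi}, put
\begin{equation}\label{eq:lift}
Q=c^{-2}(PJ)^{-1}P,\qquad v=c^2u_2,\qquad x_0=c^2\beta u_1,\qquad f(x)=x+\varphi(Qx)v .
\end{equation}
Then $\|Q\|\le1/c$, $Qv=e_2$, $Qx_0=(\beta,0)$ and $\|x_0\|<r$. Since $\|v\|\|Q\|^2\le1$, the derivative $f'$ inherits the bound \eqref{eq:philip}. So $f(x)=0$ is admissible, with $\bar x=0$ and $\lambda=1$.

As $Q\circ f=f_0\circ Q$, the map $Q$ takes a sequence \eqref{eq:damped} for $f$ in $\Omega$ to a sequence \eqref{eq:damped} for $f_0$ in $D$. Lemma~\ref{le:trap} gives $\|x_k\|\ge\|Qx_k\|>m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
By Theorem~\ref{th:main}, $r(X)\ge\beta$, with equality if $X$ is not uniformly non-square. Proposition~\ref{pr:conv} and Lemmas~\ref{le:nonsq} and~\ref{le:hilbert} show that $r(X)>\beta$ if $X$ is uniformly non-square, and that $r(X)=\nu$ if $X$ is a Hilbert space. All these lower bounds are obtained with rule {\bf R}. It remains to show that $r(X)<\nu$ if $\dim X\ge3$ and $X$ is not a Hilbert space.

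By Theorem~\ref{th:dj} there are unit vectors $u_0,v$ with $v\perp u_0$ and $\|u_0-\tau_0v\|<1$ for some $\tau_0$. Replacing $v$ by $-v$ if necessary, we have $\tau_0>0$. The Hahn--Banach theorem gives $\ell$ with $\|\ell\|=\ell(v)=1$ and $\ell(u_0)=0$. Let $u$ be the normalization of $u_0-\tau v$ for a small $\tau>0$. Then $\ell(u)<0$, and still $\|u-\tau_0v\|<1$. If $\|u^*\|=u^*(u)=1$, the last inequality gives $u^*(v)>0$.

Take $\varphi$ from Lemma~\ref{le:ray} and put $f(x)=x-\varphi(x)v$. The equation $f(x)=0$ is admissible. Its Newton direction is
\[
d(x)=R(x)v-x,\qquad R(x)=\frac{\varphi(x)-\varphi'(x)x}{1-\varphi'(x)v} .
\]
These formulas are continuous near the boundary point $\nu u$, and
\[
R(\nu u)=|\ell(u)|\,\frac{\nu H'(\nu)-H(\nu)}{1-H'(\nu)} .
\]
As $\zeta\to0$, the numerator tends to $e_\psi(\nu)>0$ and the denominator tends to $0$ from above. So we can fix $\zeta$ such that $u^*(d(\nu u))>0$. Then there are $c>0$ and $\sigma\in(0,\nu)$ with $u^*(d(x))\ge c\|d(x)\|$ on $B(\nu u,\sigma)$.

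Let $x_0=tu$, where $t<\nu$ and $(\nu-t)(1+1/c)<\sigma$. Suppose that the points $x_0,\dots,x_k$ of a sequence \eqref{eq:damped} lie in $B(\nu u,\sigma)$ and that $x_{k+1}\in\Omega$. Summing over the steps gives
\[
c\|x_{k+1}-x_0\|\le u^*(x_{k+1}-x_0)<\nu-t,
\]
so $x_{k+1}\in B(\nu u,\sigma)$. Hence no such sequence in $\Omega$ converges to $0$, and $r(X)\le t<\nu$.
\end{proof}

\section{Particular cases}\label{sec:cases}
\subsection{Under Lipschitz-type condition}
Let $\psi(t)=Kt^2/2-t$. Then
\[
\nu=\frac1K,\qquad\rho=\frac2{3K},\qquad m=\frac1{\sqrt2K},\qquad\beta=\frac{2\sqrt2-2}{K}.
\]
Condition \eqref{eq:maj} holds if $\lambda f'$ has Lipschitz constant $K$. In this case backtracking is unnecessary, and the optimality extends well beyond damping.

By a \emph{first-order method} for equations we mean any deterministic rule that computes $x_{k+1}$ from $(x_i,f(x_i),f'(x_i))$, $i\le k$. Auxiliary points count as iterates, so multipoint methods and methods with memory are included, and the rule may use $K$ and a bound on $\|x_0-\bar x\|$. The method is \emph{affine invariant} if replacing $(f,x_0)$ by $(R_Y\circ f\circ R_X,R_X^{-1}x_0)$ replaces each $x_k$ by $R_X^{-1}x_k$, for every linear automorphism $R_Y$ of $Y$ and every affine automorphism $R_X$ of $X$.

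\begin{theorem}\label{th:lip}
\begin{itemize}
\item[(i)] Let $0<Kr<2\sqrt2-2$. There are $\theta\in(0,1)$ and an integer $N$, depending only on $Kr$, with the following property. If Definition~\ref{def:adm}(a) holds and $\lambda f'$ has Lipschitz constant $K$ on $B(\bar x,1/K)$, then \eqref{eq:method}, with $\theta_k=\theta$ for $k<N$ and $\theta_k=1$ for $k\ge N$, converges quadratically to $\bar x$ from every $x_0\in B[\bar x,r]$. For equations this is an affine invariant first-order method.
\item[(ii)] Let $Kr>2\sqrt2-2$, and let $X$ not be uniformly non-square. There are a quadratic polynomial $f:X\to X$, with $f(0)=0$, $f'(0)=I$ and $\|f''\|\le K$, and a point $x_0\in B(0,r)$, from which all iterates of every affine invariant first-order method satisfy $\|x_k\|\ge(2\sqrt2-2)/K$.
\end{itemize}
\end{theorem}
\begin{proof}
Rescale the norms so that $K=\lambda=1$.

(i) Take $\epsilon$ and $C$ from Lemma~\ref{le:banach} and Proposition~\ref{pr:conv}, and let $\bar\theta=\theta=\min\{\epsilon,2\epsilon/C^2\}$. The first trial point satisfies $\|E_f(x_k,x^+)\|\le C^2\theta^2/2\le\epsilon\theta$, so it is always accepted. Let $N$ be the least integer with $(1-\theta)^N\le\epsilon$.

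(ii) Use \eqref{eq:lift} with $\varphi(a)=a_1^2-(a_1+a_2)^2/2$ on the whole plane. The entries of its Hessian are $\pm1$, so $\|f''\|\le1$. The computation in \eqref{eq:VU} now gives
\[
\ell_0(Qf(x))=\big(a_1-1/\sqrt2\big)^2-\tfrac12(1-a_1-a_2)^2,\qquad a=Qx,
\]
for all $x\in X$. This expression vanishes on the hyperplane $\Pi=\{\sigma=0\}$, where
\[
\sigma(x)=(1+\sqrt2)a_1+a_2-2 .
\]
The hyperplane contains $x_0$, and $\|x\|\ge\|Qx\|\ge2/(1+\sqrt2)=2\sqrt2-2$ on it. Consider the reflections
\[
R_Xx=x-2\sigma(x)v,\qquad R_Yp=p-2\ell_0(Qp)v .
\]
The fixed set of $R_X$ is $\Pi$, and $R_Y$ fixes $f(\Pi)$ pointwise. So $\tilde f=R_Y\circ f\circ R_X$ agrees with $f$ on $\Pi$. The linear parts of both reflections send $v$ to $-v$, and $f'(x)v$ is a multiple of $v$. Hence $\tilde f'(x)v=f'(x)v$ for $x\in\Pi$. As $v$ is transversal to $\Pi$, we conclude that $\tilde f'=f'$ on $\Pi$.

Suppose that $x_0,\dots,x_k\in\Pi$. Then the method has received the same data from $f$ and from $\tilde f$, so it produces the same point $x_{k+1}$ for both. Affine invariance gives $x_{k+1}=R_X^{-1}x_{k+1}$, that is, $x_{k+1}\in\Pi$.
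\end{proof}

The next result explains why $F$ is dilated in \eqref{eq:method}. Note that $4/5<2\sqrt2-2$.

\begin{proposition}\label{pr:line}
Let $\psi(t)=t^2/2-t$. There are an admissible generalized equation on $\ell_1^2$ and a point $x_0$ with $\|x_0-\bar x\|=4/5$ such that no sequence
\[
x_{k+1}=x_k+\theta_k(z_k-x_k),\qquad f(x_k)+f'(x_k)(z_k-x_k)+F(z_k)\ni0,\qquad\theta_k>0,
\]
contained in $\Omega$ converges to $\bar x$.
\end{proposition}
\begin{proof}
Consider the triangle
\[
W=\{a:\ a_2\ge0,\ a_1+a_2\le1,\ 15a_1+8a_2\ge12\},
\]
whose vertices are $x_0=(4/5,0)$, $(1,0)$ and $(4/7,3/7)$. For $a\in W$ and $s=a_1+a_2$ we have
\[
s(a_1-a_2)-3(1-s)\ge\tfrac45(a_1-a_2)-3(1-s)>0,
\]
because the middle expression is affine and positive at the vertices. Apply Lemma~\ref{le:ray} with $u=a/s$ and $\ell(p)=p_2-p_1$. As $\zeta\to0$,
\[
\varphi(a)+\varphi'(a)\big(\tfrac32e_2-a\big)\to\tfrac32s+\tfrac12s(a_1-a_2)>\tfrac32 .
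\]
By compactness of $W$, there are finitely many remainders $\varphi_1,\dots,\varphi_n$ such that
\[
\Gamma_a(R):=\max\Big\{0,\ \max_i\big[\varphi_i(a)+\varphi_i'(a)(Re_2-a)\big]\Big\}
\]
satisfies $\Gamma_a(3/2)>3/2$ for every $a\in W$.

Let $Y=\ell_\infty^n$, $f=-(\varphi_1,\dots,\varphi_n)$ and $F=S^{-1}$, where $S(p)=\max\{0,p_1,\dots,p_n\}e_2$. This problem is admissible, with $\bar x=0$ and $\lambda=1$. If $x_k=a\in W\cap\Omega$, then $z_k=Re_2$, where $R$ is the fixed point of the contraction $\Gamma_a$. So $R>3/2$. If $x_{k+1}\in\Omega$, this forces $\theta_k<1$. Both $x_k$ and $z_k$ satisfy $a_2\ge0$ and $15a_1+8a_2\ge12$, and hence $x_{k+1}\in W$.
\end{proof}

\begin{remark}
For the H\"older-type majorant $\psi(t)=Kt^{p+1}/(p+1)-t$ with $0<p<1$, Theorem~\ref{th:main}(i) enlarges the radius
\[
\rho=\Big[\frac{p+1}{(2p+1)K}\Big]^{1/p}\qquad\text{to}\qquad\beta=\Big[\frac{(p+1)(2^{1/(p+1)}-1)}{K}\Big]^{1/p}.
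\]
Here {\bf h3} fails, and we make no claim of optimality.
\end{remark}

\subsection{Under Smale's condition}
The radius $(5-\sqrt{17})/(4\gamma)$ for analytic maps goes back to Smale's theory of point estimates \cite{Smale}; see \cite{Ferreira09} for equations and \cite{FS} for generalized equations.

\begin{theorem}
Let $\gamma>0$ and $\nu=(1-1/\sqrt2)/\gamma$. Suppose that $f$ is analytic on $B(\bar x,\nu)$, that Definition~\ref{def:adm}(a) holds, and that
\begin{equation}\label{eq:gamma}
\lambda\|f^{(n)}(\bar x)\|/n!\le\gamma^{n-1},\qquad n\ge2 .
\end{equation}
Then the conclusion of Theorem~\ref{th:main}(i) holds, with quadratic convergence, for every
\[
r<\frac{10-4\sqrt2}{17\gamma}.
\]
If $X$ is not uniformly non-square, this constant is optimal in the sense of Theorem~\ref{th:main}(ii), even among analytic equations satisfying \eqref{eq:gamma}.
\end{theorem}
\begin{proof}
Let $\psi(t)=t/(1-\gamma t)-2t$, which satisfies {\bf h1}--{\bf h3}. The Taylor series of $f$ gives $\lambda\|f''(x)\|\le\psi''(\|x-\bar x\|)$, and hence \eqref{eq:maj}. We have $e_\psi(t)=\gamma t^2/(1-\gamma t)^2$, so $1/(1-\gamma m)=2-1/\sqrt2$ and $2\psi'(m)=5-4\sqrt2$. Thus $1/(1-\gamma\beta)=7-4\sqrt2$, which gives the stated constant.

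For optimality, use \eqref{eq:lift} with
\[
\varphi(a)=\sum_{n\ge2}\gamma^{n-1}\big(2a_1^n-(a_1+a_2)^n\big).
\]
The symmetric $n$-linear form of $2a_1^n-(a_1+a_2)^n$ takes the values $\pm1$ on basis vectors, so it has norm $1$ on $\ell_1^2$. Since $\|v\|\|Q\|^n\le1$, the map $f$ satisfies \eqref{eq:gamma}. This $\varphi$ and its gradient agree with those of \eqref{eq:phi} for $a_1,a_2\ge0$, so the proof of Lemma~\ref{le:trap} applies unchanged.
\end{proof}

\section{Final remarks}\label{sec:final}
Damping enlarges Newton's convergence ball in every Banach space, and in the worst spaces a generalized equation can be solved from the same ball as an equation. Several questions remain open. We have not computed $r(X)$ for intermediate spaces such as $\ell_p$, or the exact radius of the line search in Proposition~\ref{pr:line}. We have not tried to minimize the number of damped steps. Finally, our negative results cover all step lengths for sequences that stay in $\Omega$ and, in the Lipschitz case, all affine invariant first-order methods. They do not cover methods that use the norms to choose other directions. It would be interesting to know the best radius that such a method can attain at a cost independent of the dimension.

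\end{document}
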